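\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{When Vision Transformers learn spatial structure\\ from Gaussian images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Vision Transformer (ViT) is not told how its patches are arranged. Jelassi, Sander and Li proved that a simplified ViT recovers spatial structure when the inputs display it, observed a failure on Gaussian inputs, and asked when recovery occurs. We answer this question, as $D\to\infty$, for images of $D$ i.i.d.\ Gaussian patches on a torus, labeled by a fixed convolutional network of stride one. The positional logits are trained directly and jointly with the other weights, with a learning rate larger by a factor of order $D^2$. Under an explicit generic asymmetry condition, the answer depends only on which sets of patches interact in the label. One combinatorial criterion is necessary and sufficient for population gradient descent on some one-layer ViT to learn the label in bounded time with bounded weights. A strictly weaker criterion is necessary and sufficient for two layers, and further layers add nothing. The negative results allow arbitrary smooth tokenwise blocks and content-dependent attention. The positive results use polynomial blocks, hold with a probability over Gaussian initialization that is bounded below independently of $D$, and extend to SGD with $O(D\log^2D)$ samples.
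\end{abstract}

\section{Introduction}

A convolutional network (CNN) knows from the start which patches of an image are neighbors. A ViT \cite{vit} has to infer this from its training loss, and trained ViTs do display local patterns \cite{vit,raghu}. Jelassi, Sander and Li \cite{jsl} named the phenomenon \emph{patch association} and proved it for one attention head that depends on positions only. In their dataset, the patches are split into disjoint sets and all patches of one set show the same feature. The structure is thus present in the inputs.

They also ran an experiment in which the patches are i.i.d.\ Gaussian and only the label is spatially structured. There the ViT did not recover the structure. They attributed this to the inputs, and posed the problem of characterizing when a ViT recovers the structure of the labeling function. Gaussian inputs isolate this problem, because all information about the geometry must then come from one scalar label per image.

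\paragraph{Contributions.} We solve this problem for convolutional labels of stride one, whose windows overlap. Gaussian inputs turn out not to be an obstacle in themselves. What matters is whether the interactions between patches can be discovered one after another.
\begin{itemize}
\item[--] In Section~\ref{sec:def}, we define two finitely checkable properties of the label, \emph{1-connectivity} and \emph{2-connectivity}.
\item[--] In Section~\ref{sec:setting}, we describe the model. It has any fixed number of layers and heads, and its attention depends on both position and content. All parameters are trained together at constant learning rates.
\item[--] In Section~\ref{sec:main}, we prove the characterization for asymmetric labels (Theorem~\ref{thm:char}). With population gradients, bounded time and bounded weights, one layer learns exactly the 1-connected labels, and two or more layers learn exactly the 2-connected ones. The positive half also holds for SGD with $O(D\log^2D)$ samples, with constant probability over the initialization (Theorem~\ref{thm:pos}). Its proof rests on a limit theorem for ViTs of any depth, valid when the limit is nondegenerate: a head jumps from position-blind attention to a shift of the image when an integrated gradient reaches a threshold (Theorem~\ref{thm:limit}).
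\item[--] In Section~\ref{sec:transfer}, we show that successful pre-training on a suitable connected label makes every label on a prescribed window learnable from a number of samples independent of $D$. This includes labels that are not learnable from scratch at any depth.
\end{itemize}

\paragraph{Notation.} Positions form the torus $\T=(\Z/n\Z)^2$, and $D=n^2$. The shift matrix $\Pi_\delta$ has ones at the entries $(i,i+\delta)$, and $U$ has all entries $1/D$. A matrix $M$ is circulant if $M_{i,i+\delta}$ does not depend on $i$. We write $\|M\|$ for the largest $\ell^1$ norm of a row or column of $M$, and take the maximum over heads for a tuple of matrices. For functions, $\|\cdot\|$ is the $L^2$ norm. Constants $C,c>0$ may change from line to line and never depend on $D$, which is always assumed large.

\section*{Related work}

\paragraph{Attention and convolution.} Cordonnier et al.\ \cite{cord} showed that attention expresses a convolution when each head is a shift. The closest training result that we know is due to Zhang et al.\ \cite{zhang}. They prove that one position-only head learns average-pooling and graph convolution layers from Gaussian inputs. Their teacher supplies an output for every token, so each query is supervised on its own window. Other works recover a latent graph or a set of tokens in sequence tasks \cite{ndl,wwhl}. These results give families on which training succeeds. Here the label is one scalar, the local function is an arbitrary Lipschitz map, and the conditions are also necessary.

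\paragraph{Staircases.} Our criterion is inspired by the merged-staircase property of Abbe, Boix-Adser\`a and Misiakiewicz \cite{msp}, which governs the learning of sparse functions by two-layer networks. One-connectivity is an analogue of that property modulo translations. Two-connectivity comes from a feature of attention: a head can join two groups of patches that were assembled separately. Lower bounds based on the symmetries of an algorithm appear in \cite{lza,ab}.

\paragraph{Stagewise dynamics.} Plateaus and polarization of softmax attention are studied in \cite{zucchet,yuksel,varre}. Limits in which a unit wakes up when an accumulated gradient reaches a threshold are known under vanishing initialization \cite{pesme,agf}, and we borrow this picture. In our case the small parameter is the initial softmax weight $1/D$. We also use a conservation law of the kind found in \cite{dhl}.

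\section{Defining connected spatial structure}\label{sec:def}

\begin{definition}[Data distribution]
Fix $d\ge1$, a finite window $\Delta\subset\Z^2$ and a Lipschitz function $\phi:(\mathbb R^d)^\Delta\to\mathbb R$ of Gaussian mean zero. The patches $(X_i)_{i\in\T}$ are i.i.d.\ $\mathcal N(0,I_d)$. The label $y$ is
\[
f^*(X)=D^{-1/2}G^*(X),\qquad G^*(X)=\sum_{i\in\T}\phi(X_{i+\Delta}),
\]
plus independent Gaussian noise of fixed variance.
\end{definition}

Up to centering and scaling, this covers every ReLU CNN with stride one, circular padding and global average pooling.

The Hoeffding decomposition writes $G^*=\sum_{I}f_I(X_I)$, where $f_I$ has mean zero in each of its arguments. The terms are orthogonal. For large $n$ they come from a translation-invariant family indexed by finite sets $I\subset\Z^2$, which does not depend on $n$. We call $I$ an \emph{interaction} if $|I|\ge2$ and $f_I\neq0$. There are finitely many interactions up to translation, and we assume that there is at least one.

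\begin{definition}[Connectivity]
A subgroup $R$ of $\Z^2$ is
\begin{itemize}
\item[--] \emph{1-closed} if no interaction has all but exactly one of its points in a single coset of $R$;
\item[--] \emph{2-closed} if no interaction meets exactly two cosets of $R$.
\end{itemize}
For $\ell\in\{1,2\}$, we say that $f^*$ is \emph{$\ell$-connected} if, for every $\ell$-closed $R$, each interaction lies inside one coset of $R$.
\end{definition}

To test this, start from $R=\{0\}$. While some interaction $I$ violates $\ell$-closedness, add $I-I$ to the generators of $R$. The result is the smallest $\ell$-closed subgroup, and it is the only one that needs checking. Every 2-closed subgroup is 1-closed, so 1-connectivity implies 2-connectivity.

\paragraph{Examples.} Consider the pair $\{0,e_1\}$, the corner $\{0,e_1,e_2\}$ and the square $\{0,e_1,e_2,e_1+e_2\}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
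Interactions, up to translation & 1-connected & 2-connected\\
\midrule
$\{0,e_1\}$, $\{0,e_2\}$ and any others & yes & yes\\
pair and corner & yes & yes\\
pair and square & no & yes\\
corner alone, or square alone & no & no\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}[Asymmetry]
The label is \emph{asymmetric} if every bijection $I\to I'$ between interactions that turns $f_I$ into $f_{I'}$, by renaming the variables, is a translation.
\end{definition}

For a given list of interactions, this excludes finitely many proper linear subspaces of the components $(f_I)$. It rules out exact ties, such as the tie between the left and right neighbor under a mirror-symmetric label. A generic $\phi$ on a given window is asymmetric. It is also 1-connected, since all its pairs interact.

\section{Setting}\label{sec:setting}

\paragraph{ViT model.} Put $x_i=\tanh(X_i)$, coordinatewise. The initial tokens are $Z_i=\Psi_0(\theta;x_i)$. Each head $h$ has positional logits $A^h\in\mathbb R^{D\times D}$, with row-wise softmax $S^h$, and a key--query matrix $W_h$. With $\bar Z=\frac1D\sum_jZ_j$, layer $l=1,\dots,L$ computes
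\[
O_i^h=\frac{\sum_jS^h_{ij}\,e^{\langle Z_i,W_hZ_j\rangle}Z_j}{\sum_jS^h_{ij}\,e^{\langle Z_i,W_hZ_j\rangle}},
\qquad
Z_i\leftarrow\Psi_l\big(\theta;Z_i,\bar Z,(O_i^h)_{h\in\text{layer }l}\big).
\]
This is softmax attention with logits $A^h_{ij}+\langle Z_i,W_hZ_j\rangle$. The maps $\Psi_l$ are arbitrary smooth functions. They can contain value matrices, residual connections, MLPs and regularized layer normalization. The last tokens are scalars, and the output is $F=G/\sqrt D$ with $G=\sum_iZ_i$.

The vector $\theta$ collects all weights other than $A$, including the $W_h$. Its dimension, the maps $\Psi_l$ and the total number $H$ of heads do not depend on $D$. As in \cite{jsl}, we train $A$ directly. Nothing in the architecture refers to the arrangement of the positions.

The next definition adapts the notion of \cite{jsl} to overlapping sets.

\begin{definition}[Patch association]
A ViT \emph{performs patch association} if every interaction $I$ has a position $i$ such that each $j\in I\setminus\{i\}$ satisfies $S^h_{ij}>1/2$ for some first-layer head $h$.
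\end{definition}

\paragraph{Polynomial ViT.} Our positive result concerns the following member of the class. Let $m_p(z)=(z^a/\sqrt{a!})_{|a|\le p}$ be the vector of normalized monomials. The first layer acts on $Z_i=m_{p_0}(x_i)$ and forms
\[
z_i=\big(x_i,\bar Z,(o_i^h)_h\big),\qquad o_i^h=O_i^h-\bar Z .
\]
A second layer, if present, acts on $Z_i'=m_{p_0}(z_i)$ and appends to $z_i$ its mean token $\bar Z'$ and its centered outputs $o^h_i=O^h_i-\bar Z'$. Finally $G=\sum_i\langle\beta,m_p(z_i)\rangle$. The weights are $\theta=(\beta,(W_h)_h)$, initialized as $\beta_0\sim\mathcal N(0,\alpha^2I)$ and $W_h=0$.

\paragraph{Idealized and realistic learning problems.} We use the square loss with a free intercept, $\cL(\theta,S)=\frac12\Var(F-f^*)$. In the \emph{idealized} case we start from $A=0$ and run
\begin{equation}\label{eq:gd}\tag{GD}
\theta_{k+1}=\theta_k-\eta\nabla_\theta\cL,\qquad A_{k+1}=A_k-\eta\lambda D^2\nabla_A\cL .
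\end{equation}
Step $k$ corresponds to time $k\eta$. The gradient of a logit is initially $O(D^{-2})$, so a constant $\lambda$ lets logits and weights move on the same time scale. In the \emph{realistic} case, each step replaces $\cL$ by half the sample variance of $F-y$ on $N$ fresh examples.

\paragraph{Rewards.} The \emph{reward} of offset $\delta$ in row $i$ of head $h$ is
\[
r^h_{i\delta}(\theta,S)=-D\Big(\frac{\partial\cL}{\partial S^h_{i,i+\delta}}-\frac1D\sum_j\frac{\partial\cL}{\partial S^h_{ij}}\Big).
\]
Rewards sum to zero in each row. When all $S^h$ are circulant they do not depend on $i$, and we write $r^h_\delta$. One step of \eqref{eq:gd} adds to $A^h_{i,i+\delta}$ the amount
\begin{equation}\label{eq:logit}
\eta\lambda D\,S^h_{i,i+\delta}\Big(r^h_{i\delta}-\sum_{\delta'}S^h_{i,i+\delta'}r^h_{i\delta'}\Big).
\end{equation}
A run is \emph{$\tau$-accurate} if its initial logits lie in $[-\tau,\tau]$ and each step uses values of $\nabla_\theta\cL$ and of every reward with errors at most $\tau$. The idealized run is $0$-accurate.

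\section{Learning spatial structure from the labels alone}\label{sec:main}

\subsection{The characterization in the idealized case}

Call $f^*$ \emph{learnable with $L$ layers} if the following holds for every $\xi>0$. There are a ViT with at most $L$ layers, an initialization $\theta_0$, a ball $\Theta$ and constants $\lambda,T$, all independent of $D$, such that for all large $D$ the idealized run with some step size reaches $\cL\le\xi$ by time $T$, with weights in $\Theta$.

\begin{theorem}\label{thm:char}
Let $f^*$ be asymmetric.
\begin{enumerate}
\item It is learnable with one layer if and only if it is 1-connected.
\item For each $L\ge2$, it is learnable with $L$ layers if and only if it is 2-connected.
\end{enumerate}
Both statements remain true when ``reaches $\cL\le\xi$'' is replaced by ``performs patch association''.
\end{theorem}

One layer of shifts can approximate every $f^*$, so the separation between one and two layers is caused by training alone. Theorem~\ref{thm:char} follows at once from the next two results. The first does not need asymmetry.

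\begin{theorem}\label{thm:neg}
Suppose that $f^*$ is not $\ell$-connected. Consider any ViT, with one layer if $\ell=1$ and any depth if $\ell=2$, and any ball $\Theta$. There are $v,n_0$ depending only on $\phi$, and constants $c,C$, such that for large $n$ divisible by $n_0$, and as long as the weights stay in $\Theta$:
\begin{enumerate}
\item at every step with $\lambda\eta k\le c\log D$, the idealized run has $\cL\ge v-CD^{-1/4}$, where $v>0$, and does not perform patch association;
\item for every $\eta$ and $\lambda$, some $(C/\sqrt D)$-accurate run has these two properties at all steps.
\end{enumerate}
\end{theorem}

\subsection{From the idealized to the realistic case}

\begin{theorem}\label{thm:pos}
Let $f^*$ be asymmetric and $\ell$-connected. There are numbers of heads per layer, a degree $p_0$ and a constant $\pi_0>0$, depending only on $\phi$, with the following property. For every $\xi>0$ there are constants $p,\alpha,\lambda,T,\tau,c,C$ such that, with probability at least $\pi_0$ over $\beta_0$, for all large $D$, every $\tau$-accurate run of the $\ell$-layer polynomial ViT with $\eta\le c/\log D$ keeps $|\theta_k|\le C$ up to step $\lfloor T/\eta\rfloor$, and at that step
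\begin{enumerate}
\item every head satisfies $\|S^h-\Pi_{\delta_h}\|\le C/\sqrt D$ for some offset $\delta_h$, and the ViT performs patch association;
\item $\cL\le\xi$.
\end{enumerate}
The same holds for the realistic run with $\eta=c/\log D$ and $N=\lceil CD\log D\rceil$, up to an additional failure probability $1/D$. This run uses $O(D\log^2D)$ samples.
\end{theorem}

The constant $\pi_0$ may be very small. It depends on neither $D$ nor $\xi$, so a constant number of independent runs contains a successful one with probability $0.99$. Polynomial blocks are needed only for the second item.

\begin{corollary}\label{cor:mlp}
Let $f^*$ be asymmetric and $\ell$-connected. With other constants, item 1 of Theorem~\ref{thm:pos} also holds for the $\ell$-layer ViT in which every $\Psi_l$ is a one-hidden-layer network of sufficiently large fixed width, with a smooth non-polynomial activation, and $\theta_0$ is standard Gaussian.
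\end{corollary}

\subsection{The learning process}

We now describe the limit that underlies Theorem~\ref{thm:pos}. It is defined for every ViT of Section~\ref{sec:setting}.

\begin{definition}[Growth process]
Start from $\bar\theta(0)=\theta_0$ and $\bar S^h=U$ for all $h$. The weights follow $\dot{\bar\theta}=-\nabla_\theta\cL(\bar\theta,\bar S)$. Each head has one \emph{clock} per offset,
\[
c^h_\delta(t)=\lambda\int_0^tr^h_\delta\big(\bar\theta(t'),\bar S(t')\big)\,dt'.
\]
At the first time $t_h$ at which one of its clocks, say that of $\delta_h$, reaches $1$, the head \emph{switches} to $\bar S^h=\Pi_{\delta_h}$ for good. If it does not switch by time $T$, put $t_h=\infty$ and $\delta_h=0$.
\end{definition}

Before $t_h$ the head ignores position, and after $t_h$ it ignores content. The process thus trains a convolutional network that enlarges its own kernel.

We call the process \emph{$\gamma$-regular} on $[0,T]$ if $\bar\theta$ stays in a ball $\Theta$ at distance at least $\gamma$ from its boundary, the finite $t_h$ are at least $\gamma$ apart, and every head satisfies:
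\begin{itemize}
\item[(R1)] \emph{No tie.} $c^h_\delta(t)\le1-\gamma$ for $\delta\ne\delta_h$ and $t\le\min(t_h,T)$.
\item[(R2)] \emph{No return.} On $[0,T]$, the quantity $c^h_{\delta_h}(t)-1$ has the sign of $t-t_h$ and modulus at least $\gamma\min(1,|t-t_h|)$.
\item[(R3)] \emph{No stall.} If $t_h\le T$, then $r^h_{i\delta_h}(\bar\theta(t_h),S)\ge\gamma$ for all $i$, whenever $S$ is obtained from $\bar S(t_h)$ by replacing each row of head $h$ with a convex combination of that row and the uniform row.
\end{itemize}

\begin{theorem}\label{thm:limit}
Fix $\phi$, a ViT of any depth, and $\Theta,\lambda,T,\gamma$. There are $c,C$ such that the following holds whenever the growth process is $\gamma$-regular on $[0,T]$ and
\[
\omega:=\tau+\eta\log D+D^{-1/2}\le c.
\]
Every $\tau$-accurate run satisfies, for $k\eta\le T$,
\[
|\theta_k-\bar\theta(k\eta)|\le C\sqrt\omega,\qquad
\begin{cases}
\|S^h_k-U\|\le C\sqrt\omega&\text{if }k\eta\le t_h-C\sqrt\omega,\\
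\|S^h_k-\Pi_{\delta_h}\|\le C/\sqrt D&\text{if }k\eta\ge t_h+C\sqrt\omega.
\end{cases}
\]
\end{theorem}

\paragraph{Main insights.}
\begin{itemize}
\item[--] The rows of a head have separate parameters, but weight sharing gives them nearly the same rewards. They therefore select the same offset, and translation equivariance emerges.
\item[--] A reward correlates the residual with a function of two tokens, the query and the key. In the first layer the key knows one patch, so a head can add one patch to a group already found. In the second layer the key knows a group, so a head can join two groups. No head joins three.
\item[--] Once a second-layer head has joined two groups, backpropagation lets first-layer heads collect their union. The second layer can then join larger groups. This feedback is why two layers suffice.
\end{itemize}
Theorems~\ref{thm:limit}, \ref{thm:neg} and \ref{thm:pos} are proved in Appendices~\ref{app:limit}, \ref{app:neg} and \ref{app:pos}.

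\section{Pre-training makes disconnected labels learnable}\label{sec:transfer}

The transfer theorem of \cite{jsl} saves samples on a task of the same type as the pre-training task. Here pre-training also enlarges the class of learnable tasks.

\begin{theorem}\label{thm:transfer}
Let $f^*$ be asymmetric and $\ell$-connected, and suppose that the sets $I-I$, over all interactions, generate $\Z^2$. Fix a finite window $\Delta'$. The heads, $p_0$ and $\pi_0$ in Theorem~\ref{thm:pos} can be chosen, depending also on $\Delta'$, so that the following holds after the runs described there. For every Lipschitz $\phi'$ on $\Delta'$ and every $\xi'>0$, freeze the attention and train a new polynomial readout of sufficiently large degree by SGD. For large $D$, with probability $0.99$, it reaches loss $\xi'$ on the labels of $\phi'$ from a number of samples independent of $D$.
\end{theorem}

For example, a label whose only interaction is the corner is not learnable at any depth. It becomes learnable after pre-training on an asymmetric label with horizontal and vertical pairs. The proof is in Appendix~\ref{app:transfer}.

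\section*{Conclusion, limitations and future works}

For asymmetric convolutional labels on Gaussian images, the list of interactions determines whether some ViT can recover the spatial structure in bounded time, and whether it needs one layer or two.

The analysis has several limits. The positive result gives a constant success probability, with no useful estimate of the constants in terms of $\phi$. We prove small loss for polynomial blocks only. The negative result covers exact gradients for a logarithmic time and suitably perturbed gradients for all time, but not minibatch noise. Our model also excludes the disjoint windows and cubic activation of the experiment in \cite{jsl}, so we do not claim to explain that particular run. Symmetric labels, low-dimensional positional encodings and correlated patches are natural next cases.

\appendix

\section{Estimates that do not depend on the number of patches}\label{app:basic}

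Fix a ball $\Theta$. Let $\cS$ be the convex set of row-stochastic tuples with $\|S\|\le3$. Write $\partial_a$ for the gradient in $X_a$. We use three standard facts on Lipschitz functions of a Gaussian vector: Gaussian concentration, the Poincar\'e inequality $\Var P\le\E|\nabla P|^2$, and the identity
\begin{equation}\label{eq:cov}
\Cov(P,Q)=\int_0^1\E\big\langle\nabla P(X),\nabla Q(\rho X+\sqrt{1-\rho^2}X')\big\rangle\,d\rho,
\end{equation}
where $X'$ is an independent copy of $X$.

A \emph{program} is a field $Y=(Y_i)_{i\in\T}$ built from $(x_i)$ in a bounded number of steps. Each step appends to $Y_i$ either $\kappa(Y_i)$ or $\sum_jM_{ij}\kappa(Y_i,Y_j)$. Here $M$ is deterministic with $\|M\|\le3$, and $\kappa$ is a fixed smooth function, which may also depend on $\theta$ and other bounded parameters.

For $(\theta,S)\in\Theta\times\cS$ the forward pass is a program, because the attention denominators are bounded below. By the chain rule, the backward pass is a program that also uses the transposed matrices. The derivative of either pass in a direction with $|\dot\theta|+\|\dot S\|\le1$ is a program that also uses $\dot S$ and its transpose.

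\begin{lemma}\label{lem:prog}
A program $Y$ is bounded, and $X\mapsto Y$ is $C$-Lipschitz for the Euclidean norms. Let $P=\sum_i\kappa(Y_i)$ or $P=G^*$, and let $q=\kappa'(Y_i,Y_j)$, with $\kappa,\kappa'$ smooth. Then
\[
\max_a\sup_X|\partial_aP|\le C,\qquad\sum_a\sup_X|\partial_aq|\le C,\qquad\Var P\le CD,\qquad|\Cov(P,q)|\le C.
\]
\end{lemma}

\begin{proof}
By induction, $Y$ is bounded and $|\partial_aY_i|\le K_{ia}$ for a deterministic matrix with $\|K\|\le C$. Indeed, we start from $K=C\,\mathrm{Id}$, and a step replaces $K$ by $C(K+|M|K)$, where $|M|$ is the entrywise modulus. The Schur test gives the Lipschitz bound. The column and row sums of $K$ give the first two inequalities, and the first holds for $G^*$ because $\phi$ is Lipschitz. The last two follow from the Poincar\'e inequality and \eqref{eq:cov}.
\end{proof}

Fix a head. Let $b_i=\partial G/\partial O_i^h$, and let $N_i$ be the denominator of $O^h_i$. Then
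\begin{equation}\label{eq:q}
q_{ij}:=\frac{\partial G}{\partial S^h_{ij}}=\frac{e^{\langle Z_i,W_hZ_j\rangle}}{N_i}\langle b_i,Z_j-O^h_i\rangle,
\qquad
r^h_{i\delta}=\Cov\Big(G^*-G,\ q_{i,i+\delta}-\frac1D\sum_jq_{ij}\Big).
\end{equation}
In particular, $q_{ij}=\kappa(Y_i,Y_j)$ for a program $Y$ and a smooth $\kappa$.

\begin{lemma}\label{lem:lip}
On $\Theta\times\cS$, the functions $\cL$, $\nabla_\theta\cL$ and $r^h_{i\delta}$ are bounded by $C$ and are $C$-Lipschitz for the norm $|\theta|+\|S\|$.
\end{lemma}

\begin{proof}
Use \eqref{eq:q} and $\nabla_\theta\cL=\frac1D\sum_i\Cov(G-G^*,\nabla_\theta Z_i)$, where $Z_i$ are the last tokens. These quantities, their directional derivatives and those of $\cL$ are combinations, with bounded total weight, of covariances covered by Lemma~\ref{lem:prog}. That lemma also bounds $\cL$.
\end{proof}

\begin{lemma}[Most rewards are small]\label{lem:short}
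If $\theta\in\Theta$ and $S\in\cS$ is circulant, then $\frac1D\sum_\delta|r^h_\delta|\le C/\sqrt D$.
\end{lemma}

\begin{proof}
Let $\epsilon_\delta$ be the sign of $r^h_\delta$ minus the average of these signs, and put $M_{i,i+\delta}=\epsilon_\delta/D$. The rows and columns of $M$ sum to zero. By \eqref{eq:q},
\[
\sum_\delta|r^h_\delta|=\Cov(G^*-G,Q),\qquad Q=\sum_{i,j}M_{ij}\kappa(Y_i,Y_j).
\]
Since $\Var(G^*-G)\le CD$, it suffices to show that $\Var Q\le C$.

Extend $\kappa$ from the range of $Y$ to a smooth periodic function and expand it in a Fourier series. The coefficients decay faster than any power. We may therefore assume that $\kappa(Y_i,Y_j)=u_iw_j$, where $u_i=u(Y_i)$ and $w_j=w(Y_j)$ for bounded 1-Lipschitz functions $u,w$.

The field $Y$ is stationary, so each coordinate of $Mw$ has mean zero. Its variance is at most $C\sum_jM_{ij}^2\le C/D$ by the Poincar\'e inequality. Hence $\E|Mw|^2\le C$, and likewise $\E|M^\top u|^2\le C$. A second application gives $\Var\langle u,Mw\rangle\le C\,\E(|Mw|^2+|M^\top u|^2)\le C$.
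\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $(\theta,S)\in\Theta\times\cS$ and $1\le t\le N$. With probability $1-Ce^{-t}$, a batch of size $N$ estimates $\nabla_\theta\cL$ within $C\sqrt{t/N}$, and a given reward within $C\sqrt{Dt/N}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prog}, the functions $F$, $f^*$ and $\nabla_\theta F$ are $C$-Lipschitz in $X$, hence sub-Gaussian after centering. The first estimate is a sample covariance of $F-y$ with $\nabla_\theta F$. The second is $\sqrt D$ times a sample covariance of $y-F$ with a bounded variable. Bernstein's inequality applies to both.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{A potential for each row}

Put $\zeta=\sqrt\omega$. For a head $h$ and a row $i$, which we omit from the notation, set
\[
s=S_{i,i+\delta_h},\qquad u=\log\frac s{1-s},\qquad\Xi=\sum_{\delta\ne\delta_h}e^{A_{i,i+\delta}},\qquad\nu_\delta=\frac{e^{A_{i,i+\delta}}}\Xi\quad(\delta\ne\delta_h),
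\]
and $\nu_{\delta_h}=0$. The potential is $\Phi(u)=2(u+\sinh u)/D$. It satisfies
\begin{equation}\label{eq:phi}
\Phi'=\frac1{Ds(1-s)},\qquad|\Phi''|\le\Phi',\qquad|\Phi|\le2\Phi',\qquad e^{|u|}\le1+D|\Phi| .
\end{equation}
Since $\zeta\ge D^{-1/4}$, it follows that
\begin{equation}\label{eq:onoff}
\Phi\le-\zeta\ \Longrightarrow\ s\le4/\sqrt D,\qquad\qquad\Phi\ge\zeta\ \Longrightarrow\ 1-s\le4/\sqrt D.
\end{equation}

We will show that $\Phi$ follows $c^h_{\delta_h}-1$, except that it may overshoot during the switch. Define $e_k$ and $k_h$ by simultaneous recursion. Let $k_h$ be the first $k$ with $t_h-k\eta\le2e_k/\gamma$. Let $e_k-\zeta$ be the maximum, over steps $l\le k$ and over all heads and rows, of
\begin{enumerate}
\item[(i)] $|\theta_l-\bar\theta(l\eta)|$;
\item[(ii)] $|e^{-A_{i,i+\delta}}-1+c^h_\delta(\min(l\eta,t_h))|$ for $\delta\ne\delta_h$;
\item[(iii)] the modulus of $c^h_{\delta_h}(l\eta)-1-\Phi$ if $l\le k_h$, and its positive part if $l>k_h$.
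\end{enumerate}
Initially $u=-\log(D-1)+O(\tau)$, so $\Phi=-1+O(\omega)$ and $e_0\le C\zeta$.

The \emph{switching period} of head $h$ is the set of steps $J_h=[k_h,\,k_h+C_1e_{k_h}/\eta]$, where $C_1$ is fixed below. We argue by induction on $k$, assuming that $e:=e_k$ is at most a small constant $c_0$.

\subsection{One step}

By (R1), (ii) and Lemma~\ref{lem:lip}, we have $e^{A_{i,i+\delta}}\in[1/C,C]$ for $\delta\ne\delta_h$, and
\[
|e^{A_{i,i+\delta}}-1|\le C\big(e+|c^h_\delta(\min(k\eta,t_h))|\big).
\]
The right side does not depend on $i$, and by Lemma~\ref{lem:short} its average over $\delta$ is at most $Ce$. Hence $\Xi=D(1+O(e))$ and $\nu_\delta\le C/D$, and the matrix with rows $\nu$ is within $Ce$ of $U$ in the norm $\|\cdot\|$. So $S^h$ is within $Ce$ of the matrix whose row $i$ mixes $\Pi_{\delta_h}$ and $U$ with weights $s$ and $1-s$. That matrix has norm at most $2$. Thus $(\theta_k,S_k)\in\Theta\times\cS$.

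Let $\hat r$ be the rewards used in this row, $r$ the exact ones, and $g=\hat r_{\delta_h}-\langle\nu,\hat r\rangle$. Since $r$ sums to zero, $\langle\nu,\hat r\rangle=O(e)$ and $\sum_\delta D\nu_\delta^2\hat r_\delta=O(e)$. Writing $\mathrm d$ for the increment over one step, \eqref{eq:logit} becomes
\[
\mathrm dA_{i,i+\delta_h}=\eta\lambda Ds(1-s)g,\qquad
\mathrm dA_{i,i+\delta}=\eta\lambda(1-s)D\nu_\delta\big(\hat r_\delta-\langle\nu,\hat r\rangle-sg\big)\quad(\delta\ne\delta_h).
\]
The second increment is $O(\eta(1-s))$. Expanding the exponentials gives
\begin{equation}\label{eq:other}
\mathrm d\,e^{-A_{i,i+\delta}}=-\eta\lambda(1-s)(r_\delta-sg)+O(\eta e),
\end{equation}
and $\mathrm d\log\Xi=O(\eta(1-s)(e+s))$. By (iii) we have $\Phi\ge-C$, so \eqref{eq:phi} gives $Ds\ge c$. As $u=A_{i,i+\delta_h}-\log\Xi$, we obtain
\begin{equation}\label{eq:key}
\Phi'(u)\,\mathrm du=\eta\lambda r_{\delta_h}+O(\eta e).
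\end{equation}
By \eqref{eq:phi}, $\mathrm d\Phi$ and $\Phi'(u)\,\mathrm du$ differ by a factor between $\exp(-|\mathrm du|)$ and $\exp(|\mathrm du|)$. When $|\Phi|\ge\zeta$ we have $|\mathrm du|\le C\eta/\zeta\le C\zeta$, and so
\begin{equation}\label{eq:key2}
\mathrm d\Phi=\eta\lambda r_{\delta_h}+O(\eta e).
\end{equation}

\subsection{The switch}

We claim, as part of the induction, that every row of head $h$ has $\Phi\le-\zeta$ before $J_h$ and $\Phi\ge\zeta$ after $J_h$.

For $k<k_h$, (R2) gives $c^h_{\delta_h}(k\eta)-1\le-2e_k$. With (iii), this proves the first assertion. At step $k_h$ we have $0<t_h-k_h\eta\le2e_{k_h}/\gamma$, hence $\Phi\ge-Ce_{k_h}$.

Fix a small constant $\gamma'\le\gamma/4$, and consider the steps from $k_h$ up to time $t_h+\gamma'$. If $c_0$ is small, the other heads are outside their switching periods. By \eqref{eq:onoff}, the state is then within $C(e+\gamma')$ of a state covered by (R3). Therefore $r_{\delta_h}\ge\gamma/2$, and \eqref{eq:key} gives $\Phi'\,\mathrm du\ge\eta\lambda\gamma/4$.

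So $u$ increases, and each step has either $\mathrm du>1$ or $\mathrm d\Phi\ge\eta\lambda\gamma/12$. While $|\Phi|\le1$ we have $|u|\le\log(D+1)$, so the first case occurs $O(\log D)$ times. Since $\eta\log D\le\zeta$, the potential exceeds $\zeta$ within $C_1e_{k_h}/\eta$ steps, for a constant $C_1>2/\gamma$ independent of $c_0$. It keeps increasing up to time $t_h+\gamma'$. Afterwards, (R2) and (iii) give $\Phi\ge\gamma\gamma'-e\ge\zeta$. This proves the claim.

\subsection{Accumulating the errors}

Suppose that $k$ lies in no switching period. Then $\bar S$ is constant on $[k\eta,(k+1)\eta]$, and $\|S_k-\bar S(k\eta)\|\le Ce_k$ by the claim and \eqref{eq:onoff}. By Lemma~\ref{lem:lip}, \eqref{eq:other} and \eqref{eq:key2}, each of (i)--(iii) grows by at most $C\eta e_k$.

If $k\in J_h$, each grows by at most $C\eta$. For (iii) in head $h$, this holds because $\Phi$ increases and only the positive part counts. Since $\eta|J_h|\le Ce_{k_h}$,
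\[
e_{k+1}\le e_0+C\eta\sum_{l\le k}e_l+C\sum_{h:\,k_h\le k}e_{k_h}.
\]
The discrete Gr\"onwall inequality gives $e_{k+1}\le e_0\exp(CT+CH)\le C\zeta$. For small $\omega$ this is below $c_0$, which closes the induction. The theorem follows from (i), the claim and \eqref{eq:onoff}. \qed

\medskip
The induction uses accuracy only at states already known to lie in $\Theta\times\cS$. By Lemma~\ref{lem:sample} and a union bound, the conclusion therefore holds with probability $1-1/D$ for the realistic run with $N\ge C\tau^{-2}D\log(D/\eta)$.

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\subsection{Invariance of the problem}

Let $R$ be an $\ell$-closed subgroup for which some interaction is \emph{crossing}, meaning that it is not inside a coset. Let $n_0$ be the order of the torsion subgroup of $\Z^2/R$. If $n$ is a large multiple of $n_0$, two points of an interaction are congruent modulo $R+n\Z^2$ only if they are congruent modulo $R$. We may thus replace $R$ by its image in $\T$, which is a proper subgroup.

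Write $G^*=G_\parallel+G_\perp$, where $G_\perp$ is the sum of $f_I$ over crossing interactions. Put $v=\Var(G_\perp)/(2D)$. This number is positive and independent of $D$.

Let $\Gamma$ be the group of permutations of $\T$ that act on each coset of $R$ as a translation, which may depend on the coset. Then $G_\parallel$ is $\Gamma$-invariant. Call $S$ \emph{flat} if each $S^h$ is circulant and constant on the offsets outside $R$. For flat $S$, the network is $\Gamma$-equivariant.

\begin{lemma}\label{lem:flat}
If $\theta\in\Theta$ and $S$ is flat, then $|r^h_\delta-r^h_{\delta'}|\le C/\sqrt D$ for all $\delta,\delta'\notin R$, and $\cL\ge v-C/\sqrt D$.
\end{lemma}

\begin{proof}
The stabilizer of $0$ in $\Gamma$ is transitive on $\T\setminus R$. So $\Cov(G_\parallel-G,q_{0\delta})$ is the same for all $\delta\notin R$. By \eqref{eq:q}, it remains to bound $\Cov(G_\perp,q)$ for $q=q_{0\delta}$. If $q_I$ are the Hoeffding components of $q$, then
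\[
|\Cov(G_\perp,q)|\le C\sum_{I\text{ crossing}}\|q_I\|.
\]
For each crossing $I$ we find $a,b\in I$ and a group of permutations that preserves $q$, fixes $a$, and moves $b$ to at least $D/4$ positions.

\emph{Case $\ell=2$.} The set $I$ meets at least three cosets. If it meets $R\cup(\delta+R)$, take $a$ in this union and $b$ outside it. Otherwise take $a$ and $b$ in different cosets. Use the elements of $\Gamma$ that fix the cosets of $0$, $\delta$ and $a$ pointwise. The orbit of $b$ is the nonempty complement of at most three cosets, so it has at least $D/4$ points.

\emph{Case $\ell=1$.} With one layer, \eqref{eq:q} shows that $q$ is a function of $Z_0$, $Z_\delta$, $\bar Z$ and the attention sums at token $0$. It is therefore symmetric in all patches outside $R\cup\{\delta\}$. Since $R$ is 1-closed, $I$ has a point $b$ outside this set. Let $a$ be another point of $I$, and use all permutations that fix $R\cup\{\delta,a\}$ pointwise.

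In both cases the orbit of $I$ contains at least $D/(4|I|)$ sets. They all contain $a$, and their components have equal norms. By the Poincar\'e inequality in $X_a$,
\[
\frac D{4|I|}\|q_I\|^2\le\sum_{I'\ni a}\|q_{I'}\|^2\le\sup|\partial_aq|^2 .
\]
Each $a$ lies in boundedly many interactions, so Lemma~\ref{lem:prog} gives $\sum_I\|q_I\|\le C/\sqrt D$. This proves the first claim.

Apply the same argument to $G$, with $a$ and $b$ in different cosets and the stabilizer of $a$ in $\Gamma$. It gives $\|G_I\|\le C/\sqrt D$ for each crossing $I$, hence $|\Cov(G_\perp,G)|\le C\sqrt D$. By Cauchy--Schwarz,
\[
\cL\ge\frac{\Cov(G^*-G,G_\perp)^2}{2D\Var G_\perp}\ge v-\frac C{\sqrt D}.\qedhere
\]
\end{proof}

\subsection{The dynamics}

The idealized run stays circulant by translation invariance. Let $w_k$ be the largest difference between two logits of the same head at offsets outside $R$. Suppose that $w_k\le1$. There are at least $D/2$ such offsets, so each has $DS_{i,i+\delta}\le6$, and these values differ by at most $Cw_k$. Averaging them gives a flat tuple within $Cw_k$ of $S_k$. By \eqref{eq:logit} and Lemmas~\ref{lem:lip} and \ref{lem:flat},
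\[
w_{k+1}\le w_k+C\eta\lambda\,(w_k+D^{-1/2}),\qquad w_0=0.
\]
Hence $w_k\le D^{-1/2}\exp(C\eta\lambda k)\le D^{-1/4}$ when $\eta\lambda k\le c\log D$. The same lemmas give the bound on $\cL$. Moreover $S^h_{ij}\le6/D$ across cosets, so patch association fails for every crossing interaction.

For the second item, replace the rewards outside $R$ by their average at each step. The run then stays flat, and it is $(C/\sqrt D)$-accurate by Lemma~\ref{lem:flat}. \qed

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

We first use connectivity to order the offsets so that each can be detected from the previous ones. We then find an open set of initializations on which the heads switch in this order. Lastly, we show that no head switches back while the readout fits the label.

\subsection{Ordering the offsets}

A \emph{plan} is a finite list of heads $h=1,\dots,H$, each with a layer (at most $\ell$), an offset $\delta_h\in\Z^2$ and a polynomial $g_h$. A position is \emph{copied} if it is $0$ or the offset of a first-layer head. It is \emph{visible} if it is copied, or equals $\delta_h+w$ for a second-layer head $h$ and a position $w$ copied before $h$.

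The polynomial has the form $g_h(x_V,x'_Q)$. The set $V$ is visible before $h$. The set $Q$ is $\{0\}$ for a first-layer head, and is copied before $h$ for a second-layer head. We require $\delta_h$ to be the unique maximizer of the \emph{score}
\[
\sigma_h(\delta)=\Cov\big(G^*,g_h(x_V,x_{\delta+Q})\big).
\]
The score does not depend on $n$ for large $n$, and is constant for $\delta$ far from $0$. The maximum is thus attained with a gap independent of $D$. Plans can be concatenated. Let $\cW$ be the set of positions copied by some plan.

\begin{lemma}\label{lem:rule}
Let an interaction be a disjoint union $I=P\sqcup(\delta+Q)$ of nonempty sets. Suppose that $P\subset\cW$, and that $Q=\{0\}$ if $\ell=1$, or $Q\subset\cW$ if $\ell=2$. Then $I\subset\cW$.
\end{lemma}

\begin{proof}
We assume of $P$ only that it is visible in some plan. Let $\cN$ be the finite set of $\delta$ for which $P$ and $\delta+Q$ are disjoint and their union is an interaction. Write its component as a function $f_\delta(x_P,x'_Q)$. By asymmetry, the $f_\delta$ are pairwise distinct. Let $\cN_0=\{\delta\in\cN:\delta+Q\subset\cW\}$. We show that $\cN_0=\cN$.

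Suppose not, and choose $\delta_*\in\cN\setminus\cN_0$ with $\|f_{\delta_*}\|$ maximal. Then
\begin{equation}\label{eq:exposed}
\langle f_\delta,f_{\delta_*}\rangle<\|f_{\delta_*}\|^2\qquad\text{for all }\delta\in\cN\setminus\cN_0\text{ with }\delta\ne\delta_* .
\end{equation}
Fix $w_0\in Q$. The set $V=P\cup(\cN_0+w_0)$ is visible in a plan that also copies $Q$. Consider the polynomial
\[
\varpi(x_V,x'_Q)=\prod_{a\in P,\,w\in Q}|x_a-x'_w|^2\prod_{\delta\in\cN_0}|x_{\delta+w_0}-x'_{w_0}|^2 .
\]
Call $\delta$ \emph{excluded} if $\delta\in\cN_0$ or $\delta+Q$ meets $P$. Then $\varpi(x_V,x_{\delta+Q})$ vanishes identically if $\delta$ is excluded, and is almost surely nonzero otherwise.

As $\delta$ ranges over the offsets that are not excluded, $(x_V,x_{\delta+Q})$ has finitely many distinct laws. Let $\mu$ be their sum. It has compact support and $\varpi\ne0$ almost everywhere, so the polynomial multiples of $\varpi$ are dense in $L^2(\mu)$. Take such a multiple $g$ close to $f_{\delta_*}$.

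The score of $g$ is zero at excluded offsets. A function $\psi$ of boundedly many patches satisfies $|\Cov(G^*,\psi)|\le C\|\psi\|$. So at the other offsets, the score is uniformly close to $\langle f_\delta,f_{\delta_*}\rangle$ if $\delta\in\cN$, and to zero if $\delta\notin\cN$. By \eqref{eq:exposed}, $\delta_*$ is the unique maximizer, and we may append a head with offset $\delta_*$.

If $Q=\{0\}$, put this head in the first layer. Then $\delta_*\in\cW$, a contradiction. This shows that when all but one of the points of an interaction are visible, the remaining point is in $\cW$.

For general $Q$, put the head in the second layer. The whole interaction $P\cup(\delta_*+Q)$ becomes visible. By the previous paragraph each of its points is in $\cW$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:group}
There is an $\ell$-closed subgroup $R$ such that every finite subset of a coset of $R$ has a translate in $\cW$.
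\end{lemma}

\begin{proof}
Let $\cM$ be the smallest set that contains $0$ and has the closure property of Lemma~\ref{lem:rule}. Then $\cM\subset\cW$. For $a\in\cM$, the set $\{w\in\cM:a+w\in\cM\}$ also contains $0$ and has this property, because translates of interactions are interactions. Hence $\cM+\cM\subset\cM$.

So $R=\cM-\cM$ is a subgroup. A finite set $\{a_j-b_j\}$ with $a_j,b_j\in\cM$ is moved into $\cM$ by adding $\sum_jb_j$. If an interaction violated $\ell$-closedness, some translate of it would therefore split as in Lemma~\ref{lem:rule}, with $\cM$ in place of $\cW$. That translate would lie in $\cM\subset R$, a contradiction.
\end{proof}

Since $f^*$ is $\ell$-connected, each interaction has a translate in $\cW$. Fix a plan that copies one translate of each, and let $V$ now be its visible set. Let $p_0\ge1$ bound the degrees of the $g_h$, and let $\gamma_0>0$ bound their score gaps from below. Write $\Pi=(\Pi_{\delta_h})_h$. Any $S$ with $\|S-\Pi\|<1/2$ performs patch association. Summing one component $f_I$ from each translation class, singletons included, gives $\tilde\phi\in L^2$ with $G^*=\sum_i\tilde\phi(x_{i+V})$.

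\subsection{The heads switch in the planned order}\label{app:order}

Take all $W_h=0$. When the heads before $h$ equal their planned shifts, the patches visible before $h$ are linear functions of $z_i$, because adding the mean token undoes the centering. Similarly, each monomial of $g_h$ in $x'_Q$ is a linear function of the token averaged by head $h$.

Substituting these expressions into $g_h$, with $o^h_i$ in place of the averaged token, gives a polynomial $\chi_h(z_i)$ that is linear in $o^h_i$. It depends on no head after $h$. Let $\tilde\sigma^h_{i\delta}(S)$ be the covariance in \eqref{eq:q} for the readout $\chi_h$, with $G^*$ in place of $G^*-G$. It is bounded by a constant $C_0\ge\gamma_0$ and depends only on the heads before $h$. When these equal their shifts, it is $\sigma_h(\delta)$ minus its average over $\delta$.

Let $\Omega$ be a fixed box containing all values of $z_i$, and let $\epsilon>0$ be a small constant. The \emph{good event} is that $\chi=\langle\beta_0/\alpha,m_p(\cdot)\rangle$ satisfies
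\[
\Big\|\chi-\sum_h\epsilon^h\chi_h\Big\|_{C^2(\Omega)}\le\epsilon^{H+1}.
\]
Its probability is at least some $\pi_0>0$ for all large $p$. Indeed, $\sum_a\|z^a\|_{C^2(\Omega)}/\sqrt{a!}<\infty$. So the terms of $\chi$ above some fixed degree have total norm at most $\epsilon^{H+1}/2$ with probability at least $1/2$. The remaining coefficients are independent of those terms and have a positive density. We work on this event from now on.

In \eqref{eq:q}, the covariance with $G^*$ is linear in the readout and bounded by $C$ times its $C^2$ norm. The covariance with $G$ is bounded by $C$ times the square of that norm. Here $C$ does not depend on $p$. For $\alpha\le\epsilon^{H+1}$, it follows that
\begin{equation}\label{eq:expand}
r^h_{i\delta}(\theta,S)=\alpha\epsilon^h\big(\tilde\sigma^h_{i\delta}(S)+O(\epsilon)\big)\qquad\text{for all }S\in\cS
\end{equation}
at $\theta=\theta_0$, with a constant that depends only on $\phi$ and the plan. By Lemma~\ref{lem:lip}, \eqref{eq:expand} persists at $\theta=\bar\theta(t)$ for $t\le t_*$, where $t_*>0$ is independent of $\lambda$ and $D$.

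\begin{lemma}\label{lem:order}
For $\epsilon$ small, depending only on $\phi$ and the plan, and $\lambda$ large, the heads switch to their planned offsets at times $t_1<\dots<t_H\le C/\lambda$. The process is $\gamma$-regular on $[0,t_*]$ for some $\gamma$ independent of $D$.
\end{lemma}

\begin{proof}
Put $v_h=\lambda\alpha\epsilon^h$ and $t_0=0$. By \eqref{eq:expand}, all clocks of head $h$ have speed at most $2C_0v_h$. Once the earlier heads have switched, the derivative of clock $\delta_h$ is at least $\gamma_0v_h/2$, and exceeds that of every other clock of the head by at least the same amount.

Assume inductively that the heads before $h$ have switched as planned, with $t_{h-1}\le4/(\gamma_0v_{h-1})$. Until $t_{h-1}$, the clocks of heads $h,\dots,H$ move by at most $\epsilon'=8C_0\epsilon/\gamma_0$. Clock $\delta_h$ then reaches $1$ after a further time between $(1-\epsilon')/(2C_0v_h)$ and $2(1+\epsilon')/(\gamma_0v_h)$. Meanwhile the other clocks of head $h$ stay below
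\[
\epsilon'+\Big(1-\frac{\gamma_0}{4C_0}\Big)(1+\epsilon')\le1-\frac{\gamma_0}{8C_0}.
\]
Thus $t_h\le4/(\gamma_0v_h)$, and no later head has switched by then. Take $\lambda$ so large that $t_H\le t_*/2$.

We have obtained (R1) and the separation of the switching times. On $[t_{h-1},t_*]$, the reward of $\delta_h$ is at least $\alpha\epsilon^h\gamma_0/2$ whatever the state of heads $h,\dots,H$. This gives (R2) and (R3).
\end{proof}

\subsection{The heads stay in place while the readout learns}

Let $\theta^\circ(t)$ be the gradient flow of $\cL(\cdot,\Pi)$ from $\theta_0$. A shift ignores content, so each $W_h$ stays zero. Modulo constants, $F=\cF\beta$ for a linear map $\cF$ into $L^2$. By Lemma~\ref{lem:prog},
\[
\|\cF\|_{\mathrm{op}}^2\le C\sum_a\frac{\|z^a\|^2_{C^1(\Omega)}}{a!}\le\Lambda,
\]
where $\Lambda$ is independent of $p$ and $D$. The flow started from $\beta=0$ is
\[
b(t)=\cF^*u(t),\qquad u(t)=\int_0^te^{-t'\cF\cF^*}f^*\,dt',
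\]
and the flow from $\beta_0$ is $\beta(t)=b(t)+e^{-t\cF^*\cF}\beta_0$.

\paragraph{Choice of $T$.} For $\psi\in L^2$, the variance of $D^{-1/2}\sum_i\psi(x_{i+V})$ is at most $|V|^2\|\psi\|^2$. Approximating $\tilde\phi$ by a polynomial thus gives a vector $\beta^*$, independent of $D$, with loss at most $\xi/4$. By convexity, the loss of $b(T)$ is at most $\xi/4+|\beta^*|^2/(2T)$. Fix $T$ so that this is at most $\xi/2$.

\paragraph{A conservation law.} Replace $\Pi_{\delta_h}$ by $U+s(\Pi_{\delta_h}-U)$. This multiplies $o^h$ by $s$. All later operations form monomials or averages. So each feature $z^a$ is multiplied by $s^{n_h(a)}$ for an integer $n_h(a)\ge0$, which is positive if $z^a$ contains a coordinate of $o^h$. Put $\langle\beta,\beta'\rangle_h=\sum_an_h(a)\beta_a\beta_a'$. Since $r^h_{\delta_h}=-\partial_s\cL$ at $s=1$,
\begin{equation}\label{eq:cons}
r^h_{\delta_h}(\theta^\circ(t),\Pi)=\frac d{dt}\,\frac12|\beta(t)|_h^2 .
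\end{equation}

\begin{lemma}\label{lem:credit}
For $p$ large and then $\alpha$ small, for all large $D$, all $h$ and all $t\le T$,
\[
\int_0^tr^h_{\delta_h}(\theta^\circ(t'),\Pi)\,dt'\ \ge\ t\,r^h_{\delta_h}(\theta_0,\Pi)\ \ge\ t\,\alpha\epsilon^h\gamma_0/2 .
\]
\end{lemma}

\begin{proof}
We first approximate $f^*$ using only monomials that involve head $h$. Let $w_i$ be the first coordinate of $x_{i+\delta_h}$, and let $\bar w$ be its average over $i$. In either layer, $w_i-\bar w$ is a coordinate of $o^h_i$, and $\bar w$ is a coordinate of $z_i$.

Polynomial multiples of $w_0^2$ are dense in $L^2$, so we can choose a polynomial $g$ with $w_0^2\,g(x_V)$ as close to $\tilde\phi$ as we like. Put $g_i=g(x_{i+V})$ and $\varrho=2\E[w_0g_0]/\E[w_0^2]$. Then
\[
(w_i-\bar w)^2(g_i+\varrho\bar w)=w_i^2g_i+\bar w\,(\varrho w_i^2-2w_ig_i)+O(\bar w^2).
\]
The fields $w_i$ and $\varrho w_i^2-2w_ig_i$ are bounded, centered and finitely dependent, so their averages are $O(D^{-1/2})$ in $L^4$. After summing over $i$ and dividing by $\sqrt D$, the last two terms are therefore $O(D^{-1/2})$ in $L^2$.

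The left side thus provides a vector $\beta^h$, independent of $D$ and supported on $\{a:n_h(a)\ge1\}$, such that
\[
\|\cF\beta^h-f^*\|\le\tfrac12e^{-\Lambda T}\|f^*\|.
\]
Here $\|f^*\|$ is positive and independent of $D$. Fix $p$ large enough to contain $\beta^*$ and all $\beta^h$.

For $t\le T$ we have $\|u(t)\|\le t\|f^*\|$ and $\langle u(t),f^*\rangle\ge te^{-\Lambda T}\|f^*\|^2$. Hence
\[
\langle b(t),\beta^h\rangle=\langle u(t),\cF\beta^h\rangle\ge ct,
\]
and so $|b(t)|_h\ge ct$.

On the good event $|\beta_0|\le C\alpha$, with $C$ depending on $p$. Thus $\beta(t)-\beta_0=b(t)+O(\alpha t)$. Also $\beta(t)-\beta_0=t\dot\beta(0)+O(t^2)$. By \eqref{eq:cons}, the integral in the statement equals
\[
\langle\beta_0,\beta(t)-\beta_0\rangle_h+\tfrac12|\beta(t)-\beta_0|_h^2\ \ge\ t\,r^h_{\delta_h}(\theta_0,\Pi)-C\alpha t^2+\tfrac12(c-C\alpha)^2t^2 .
\]
For small $\alpha$ this proves the first inequality. The second follows from \eqref{eq:expand}.
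\end{proof}

\subsection{End of the proof}

Take $\alpha$ small enough that also $\cL(\theta^\circ(T),\Pi)\le3\xi/4$. Let $\Theta$ be a ball, independent of $D$ and of $\beta_0$ in the good event, that contains the $2$-neighborhood of $\theta^\circ([0,T])$. We may assume that $t_*\le T$.

The processes $\bar\theta$ and $\theta^\circ$ solve the same equation after time $t_H\le C/\lambda$. By Lemma~\ref{lem:lip} and Gr\"onwall's inequality, $|\bar\theta-\theta^\circ|\le C/\lambda$ on $[0,T]$, with $C$ independent of $\lambda$. For $t\in[t_*,T]$, Lemma~\ref{lem:credit} then gives
\[
\frac{c^h_{\delta_h}(t)-1}\lambda=\int_{t_h}^tr^h_{\delta_h}(\bar\theta,\bar S)\,dt'\ \ge\ \frac{t_*\alpha\epsilon^h\gamma_0}2-\frac C\lambda .
\]
Fix $\lambda$ so that the right side is positive and $\cL(\bar\theta(T),\Pi)\le7\xi/8$. Together with Lemma~\ref{lem:order}, this makes the growth process $\gamma$-regular on $[0,T]$, with $\gamma$ independent of $D$.

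For small $\tau$ and $c$ and large $D$, Theorem~\ref{thm:limit} and Lemma~\ref{lem:lip} give both items. The realistic case follows from the last paragraph of Appendix~\ref{app:limit}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:mlp}]
Fix a polynomial ViT with $\beta_0$ in the good event. One-hidden-layer networks with a smooth non-polynomial activation are dense in $C^3$ on compact sets \cite[Theorem 4.1]{pinkus}. So for a large fixed width, there is a nonempty open set of weights whose tokenwise maps are as close as we like to those of this ViT, and whose $W_h$ are as small as we like.

Interpolate linearly between the two collections of maps. The proof of Lemma~\ref{lem:lip} uses at most three derivatives of the maps, and bounds the derivative of each reward along the interpolation by $C$ times their $C^3$ distance. Hence \eqref{eq:expand} holds on a bounded open set of weights that does not depend on $D$. This set has positive Gaussian measure. Lemma~\ref{lem:order} uses only \eqref{eq:expand}, so Theorem~\ref{thm:limit} applies with $T=t_*$.
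\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

The subgroup in Lemma~\ref{lem:group} contains every $I-I$, so it is $\Z^2$. We can therefore choose the plan to copy a translate of $\Delta'$ as well. With $S=\Pi$, the argument used to choose $T$ in Appendix~\ref{app:pos} applies to $\phi'$. Gradient flow on a readout of large fixed degree, started from zero, stays bounded and reaches loss $\xi'/2$ by a time $T'$ independent of $D$.

The frozen attention is within $C/\sqrt D$ of $\Pi$. By Lemma~\ref{lem:lip}, this changes the downstream loss and its gradient by $O(D^{-1/2})$. By Gr\"onwall's inequality, SGD reaches loss $\xi'$ provided that its step size and gradient errors are below a small constant. It then takes a constant number of steps. Only the gradient of the readout is needed, so by Lemma~\ref{lem:sample} a constant batch size gives the required accuracy at all steps with probability $0.99$. \qed

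\end{document}
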